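\documentclass[letterpaper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\cor}{cor}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\pos}{pos}
\DeclareMathOperator{\unf}{unf}

\title{A Simple Proof of the Cryptographic Hardness of Learning With Homogeneous Halfspaces Under Gaussian Marginals}
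\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huang and Juba proved near-optimal lower bounds for agnostic learning, positive-reliable learning, and fairness auditing with homogeneous halfspaces under Gaussian marginals, assuming that Learning With Errors (LWE) is sub-exponentially hard. We give a short proof of these results, with the same running times and the same range of accuracies. Like theirs, it starts from the known hardness of continuous LWE. Our reduction appends one Gaussian coordinate to each example and multiplies the label by its sign. A reflection then shows that the advantage of a suitable homogeneous halfspace comes entirely from one thin wedge, and Markov's inequality shows that most labels in the wedge are predicted correctly. No Fourier analysis, sum over periods, or estimate of the Gaussian density is needed.
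\end{abstract}

\section{Introduction}

A \emph{homogeneous halfspace} is a classifier $h_\vv(\x)=\sgn(\ip{\vv}{\x})$ with $\vv\in\Sph^{d-1}$, so that its boundary passes through the origin. Huang and Juba~\cite{HJ26} showed that three ways of fitting such a classifier to arbitrary labels are computationally hard, even for Gaussian examples. The purpose of this paper is to simplify the proof.

In each problem below, an algorithm receives i.i.d.\ examples $(\x,y)$ from a distribution $\D$ on $\R^d\times\{\pm1\}$ whose $\x$-marginal is standard normal. It must succeed with probability $1-\delta$, where $\delta<1$ is any fixed constant.

\subsection{Agnostic Learning of Halfspaces}

An agnostic learner competes with the halfspace that makes the fewest mistakes.

\begin{problem}[Agnostic Learning]\label{prob:agn}
Let $\err(\vv)=\Pr\{y\ne h_\vv(\x)\}$. A $(1,\epsilon)$-approximation algorithm returns a unit vector $\vv$ with $\err(\vv)\le\inf_{\vv'}\err(\vv')+\epsilon$.
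\end{problem}

\noindent\textbf{Prior Work on Problem~\ref{prob:agn}:}
Polynomial regression reaches this error in time $d^{O(1/\epsilon^2)}$, with a hypothesis that need not be a halfspace~\cite{KKMS08,DKN10}. Diakonikolas, Kane, and Ren~\cite{DKR23} derived a nearly matching lower bound from LWE, using halfspaces with nonzero thresholds. Concurrently, Tiegel~\cite{Tie23} obtained a similar bound from lattice problems, using instances with $\epsilon\approx1/\sqrt d$. The halfspace in his proof is already homogeneous. Huang and Juba~\cite{HJ26} treated homogeneous halfspaces over the whole range of $\epsilon$ considered in~\cite{DKR23}.

\subsection{One-sided Reliable Learning}

A one-sided learner, in the spirit of~\cite{KKM12}, is judged only on the examples that it declares positive.

\begin{problem}[Positive-Reliable Learning]\label{prob:rel}
Let $\pos(\vv)=\Pr\{y=1\mid h_\vv(\x)=1\}$. A $(1,\epsilon)$-approximation algorithm returns a unit vector $\vv$ with $\pos(\vv)\ge\sup_{\vv'}\pos(\vv')-\epsilon$.
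\end{problem}

\noindent\textbf{Prior Work on Problem~\ref{prob:rel}:}
Huang and Juba first proved hardness for a variant with thresholds and with constraints on the mass of the selected region~\cite{HJ25}, and later for the problem as stated~\cite{HJ26}.

\subsection{Auditing for Subgroup Fairness}

An auditor regards $y$ as a decision and looks for a subgroup that violates statistical parity.

\begin{problem}[Fairness Auditing]\label{prob:aud}
Let
\[
\unf(\vv)=\bigl|\Pr\{h_\vv(\x)=1\}\Pr\{y=1\}-\Pr\{h_\vv(\x)=1,\ y=1\}\bigr|.
\]
A $(\rho,\epsilon)$-approximation algorithm returns a unit vector $\vv$ with $\unf(\vv)\ge\rho\sup_{\vv'}\unf(\vv')-\epsilon$. When $\epsilon=0$ we speak of a $\rho$-approximation.
\end{problem}

\noindent\textbf{Prior Work on Problem~\ref{prob:aud}:}
This measure of unfairness is due to Kearns et al.~\cite{KNRW18}. Hsu, Huang, and Juba~\cite{HHJ24} proved additive and multiplicative hardness for general halfspaces, and \cite{HJ26} extended both to homogeneous ones.

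\subsection{Our Results}

We reprove the main results of~\cite{HJ26}. Their polynomial-time forms are as follows. The full quantitative statements are Theorem~\ref{thm:ind} and Corollaries~\ref{cor:add} and~\ref{cor:mult}.

\begin{theorem}[Additive Hardness]\label{thm:add}
Assume the sub-exponential hardness of LWE (Assumption~\ref{asp:lwe}), and let $c>0$. None of Problems~\ref{prob:agn}, \ref{prob:rel}, and~\ref{prob:aud} has a $(1,1/\log^{1/2+c}d)$-approximation algorithm with running time $\mathrm{poly}(d)$.
\end{theorem}

\begin{theorem}[Multiplicative Hardness of Auditing]\label{thm:mult}
Under the same assumption, Problem~\ref{prob:aud} has no $1/\mathrm{poly}(d)$-approximation algorithm with running time $\mathrm{poly}(d)$.
\end{theorem}

We import one result: the hardness of continuous LWE, proved in~\cite{DKR23} and stated below as Lemma~\ref{lem:clwe}. It makes no reference to halfspaces, and the proof in~\cite{HJ26} takes it as a black box too.

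\subsection{Our Techniques}

A continuous LWE sample consists of a Gaussian vector $\x'$ and the value of $g+z$ modulo a small period $T$. Here $g=\ip{\s}{\x'}$ for a secret unit vector $\s$, and $z$ is noise. The task is to turn this sample into a binary-labeled example on which some homogeneous halfspace has advantage $\Omega(T)$.

Both earlier proofs for homogeneous halfspaces use the label $\sgn\sin(2\pi(g+z)/T)$ and the halfspace $\sgn(g)$. The advantage is then what remains after infinitely many bands of alternating sign nearly cancel, and the work lies in bounding this remainder from below. Huang and Juba~\cite{HJ26} expand the label in a Fourier series, transform each term by contour integration, and estimate the resulting integrals. Tiegel's argument~\cite{Tie23} is more elementary, and is the simplest earlier one that we know. He first removes the noise with a total variation bound. He then pairs adjacent bands and sums over the pairs, using monotonicity of the Gaussian density near the origin and its rate of decay farther out.

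We change the instance so that the cancellation is exact. With a fresh Gaussian coordinate $w$ and an angle $\theta=\Theta(T)$, our label and halfspace are
\[
y=\sgn(w)\cdot\sgn\cos\bigl(2\pi(g+z)/T\bigr),
\qquad
h=\sgn(g\cos\theta+w\sin\theta).
\]
Outside a thin double wedge around the $w$-axis, negating $w$ changes $y$ but not $h$, so that region contributes zero. Inside the wedge $h=\sgn(w)$, and $g+z$ is usually so small that $y=\sgn(w)$ as well. The advantage is therefore proportional to the angle of the wedge. Only the band containing the origin enters the analysis, and one use of Markov's inequality handles $g$ and the noise together.

The idea of confining the advantage to one thin region comes from~\cite{DKR23} and was reused in~\cite{HHJ24}. There the region is a slab between parallel hyperplanes, which forces a nonzero threshold, as \cite{HJ26} points out. Our contribution is a reduction that lets a wedge play the role of the slab. It adapts two folklore devices: absorbing a threshold into an extra coordinate, and making an even function odd by multiplying it by the sign of a new variable. The two-example test in Lemma~\ref{lem:weak} is a standard way to remove an unknown sign from a distinguishing gap; compare Brakerski and Goldreich~\cite{BG11}.

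\section{Preliminaries}

\textbf{Notations:}
We write $\mathrm{mod}_T(t)$ for the representative of $t$ modulo $T$ in $[0,T)$. The dimension is always sufficiently large, and we ignore events of probability zero. The \emph{correlation} of a unit vector $\vv$ is $\cor(\vv)=\E[y\,h_\vv(\x)]$. We call $\D$ \emph{balanced} if $\x\sim\N(0,I_d)$ and $\E[y]=0$. In that case $\E[h_\vv(\x)]=0$ too, so
\[
\Pr\{h_\vv(\x)=1,\ y=1\}=\tfrac14\E\bigl[(1+h_\vv(\x))(1+y)\bigr]=\tfrac14\bigl(1+\cor(\vv)\bigr).
\]
Thus, for balanced distributions, the correlation determines all three objectives:
\begin{equation}\label{eq:obj}
\err(\vv)=\frac{1-\cor(\vv)}2,\qquad
\pos(\vv)=\frac{1+\cor(\vv)}2,\qquad
\unf(\vv)=\frac{|\cor(\vv)|}4 .
\end{equation}

\noindent\textbf{Learning With Errors:}
We use the formulation of Regev's problem~\cite{Reg09} and the hardness assumption given in~\cite{DKR23}. A set written in place of a distribution denotes the uniform distribution on that set.

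\begin{definition}[Learning With Errors]
In the problem $\mathrm{LWE}(m,\D_{\rm sample},\D_{\rm secret},\D_{\rm noise},\mathrm{mod}_q)$, the input is $m$ independent pairs $(\x',y')$ with $\x'\sim\D_{\rm sample}$, generated in one of two ways.
\begin{description}
\item[Alternative hypothesis:] A single secret $\s\sim\D_{\rm secret}$ is drawn first. Each pair has $y'=\mathrm{mod}_q(\ip{\s}{\x'}+z)$, with independent noise $z\sim\D_{\rm noise}$.
\item[Null hypothesis:] The value $y'$ is independent of $\x'$ and uniform on its range, which is $\Z_q$ in the discrete case and $[0,q)$ in the continuous case.
\end{description}
The \emph{advantage} of a test is its acceptance probability under the alternative minus its acceptance probability under the null.
\end{definition}

\begin{assumption}[Sub-exponential LWE]\label{asp:lwe}
Let $C$ be a sufficiently large constant, and let $\chi$ be the discrete Gaussian on $\Z$ of width $C\sqrt n$. For all constants $\beta\in(0,1)$ and $\kappa\in\mathbb N$, no test solves $\mathrm{LWE}(2^{O(n^\beta)},\Z_q^n,\Z_q^n,\chi,\mathrm{mod}_q)$, where $q\le n^\kappa$, in time $2^{O(n^\beta)}$ with advantage $2^{-O(n^\beta)}$.
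\end{assumption}

Continuous LWE was introduced by Bruna et al.~\cite{BRST21}. The following result refines a reduction of Gupte, Vafa, and Vaikuntanathan~\cite{GVV22}.

\begin{lemma}[{\cite[Proposition 2.4]{DKR23}}]\label{lem:clwe}
Under Assumption~\ref{asp:lwe}, the following holds for some universal constants $c_0,C_0>0$. Fix constants $\alpha\in(0,1)$, $\gamma>0$, and $\kappa\in\mathbb N$, and let
\[
\log^\gamma n\le\eta\le c_0n,\qquad \sigma\ge\eta^{-\kappa},\qquad T=\frac1{C_0\sqrt{\eta\log n}}.
\]
Then no test solves $\mathrm{LWE}(n^{O(\eta^\alpha)},\N(0,I_n),\Sph^{n-1},\N(0,\sigma^2),\mathrm{mod}_T)$ in time $n^{O(\eta^\alpha)}$ with advantage $n^{-O(\eta^\alpha)}$.
\end{lemma}

We have multiplied the samples of~\cite{DKR23} by $\sqrt{2\pi}$ to make $\x'$ standard normal. This affects only the value of $C_0$.

\section{Existence of a Correlated Halfspace in the Alternative Hypothesis}\label{sec:wedge}

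\textbf{The Reduction:}
Given $(\x',y')\in\R^{d-1}\times[0,T)$, draw an independent $w\sim\N(0,1)$ and output
\begin{equation}\label{eq:red}
\x=(\x',w),\qquad y=b\cdot\sgn(w),\qquad\text{where }
b=\begin{cases}-1&\text{if }T/4\le y'<3T/4,\\ +1&\text{otherwise.}\end{cases}
\end{equation}

The next proposition takes the place of Section~3 of~\cite{HJ26} and the two analytic appendices of that paper.

\begin{proposition}[Correlation From a Wedge]\label{prop:wedge}
Let $0<T\le1$ and $\s\in\Sph^{d-2}$. Suppose that $\x'\sim\N(0,I_{d-1})$ and $y'=\mathrm{mod}_T(\ip{\s}{\x'}+z)$, where $z$ is independent of $\x'$ and $\E|z|\le T/32$. Put $\theta=T/64$ and $\vv=(\s\cos\theta,\ \sin\theta)\in\Sph^{d-1}$. Then the output of~\eqref{eq:red} is balanced, and $\cor(\vv)\ge\theta/\pi$.
\end{proposition}

\begin{proof}
Let $g=\ip{\s}{\x'}$, so that $h_\vv(\x)=\sgn(g\cos\theta+w\sin\theta)$. This equals $\sgn(w)$ on the double wedge
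\[
W=\{|g|\cos\theta<|w|\sin\theta\},
\]
and it equals $\sgn(g)$ off $W$. The reflection $w\mapsto-w$ preserves the law of $(\x',z,w)$, leaves $g$ and $W$ unchanged, and negates $y$. Hence $\E[y]=0$, so the output is balanced, and the complement of $W$ contributes zero to $\E[y\,h_\vv(\x)]$. On $W$ we have $y\,h_\vv(\x)=b$. Therefore
\begin{equation}\label{eq:wedge}
\cor(\vv)=\Pr\{W\}\cdot\bigl(1-2\Pr\{b=-1\mid W\}\bigr).
\end{equation}

The pair $(w,g)$ is a standard Gaussian in the plane. Its direction is uniform and independent of its length $r$, and $\E[r]\le\sqrt{\E[r^2]}<2$. The event $W$ says that the direction is within angle $\theta$ of the $w$-axis. So $\Pr\{W\}=2\theta/\pi$, the event $W$ is independent of $(r,z)$, and $|g|\le\theta r$ on $W$. Since $b=-1$ requires $|g+z|\ge T/4$, Markov's inequality gives
\[
\Pr\{b=-1\mid W\}\le\Pr\{\theta r+|z|\ge T/4\}\le\frac{2\theta+T/32}{T/4}=\frac14 .
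\]
Substituting into~\eqref{eq:wedge} yields $\cor(\vv)\ge\theta/\pi$.
\end{proof}

\section{Hardness of Identifying Homogeneous Halfspaces Under Gaussian Marginals}

It remains to choose parameters. We first prove indistinguishability and then deduce inapproximability. By~\eqref{eq:obj}, each step can be done once for all three problems.

\subsection{Detecting and Finding a Correlated Halfspace}

\begin{theorem}[Indistinguishability]\label{thm:ind}
Suppose Assumption~\ref{asp:lwe} holds. Fix constants $\alpha\in(0,1)$ and $\gamma>0$, let $\log^\gamma d\le\eta\le c_0d/2$, and put
\[
\Delta=\frac1{64\pi C_0\sqrt{\eta\log d}}.
\]
No test running in time $d^{O(\eta^\alpha)}$ has advantage $d^{-O(\eta^\alpha)}$ in telling apart the following two kinds of balanced distribution on $\R^d\times\{\pm1\}$.
\begin{description}
\item[Alternative Hypothesis:] Some unit vector $\vv$ has $\cor(\vv)\ge\Delta$. Hence $\pos(\vv)=1-\err(\vv)\ge1/2+\Delta/2$ and $\unf(\vv)\ge\Delta/4$.
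\item[Null Hypothesis:] The label is independent of $\x$. Hence every unit vector $\vv$ has $\cor(\vv)=\unf(\vv)=0$ and $\pos(\vv)=\err(\vv)=1/2$.
\end{description}
\end{theorem}

\begin{proof}
Take the problem in Lemma~\ref{lem:clwe} with $n=d-1$, $\kappa=\lceil1+1/(2\gamma)\rceil$, and $\sigma=\eta^{-\kappa}$, and apply~\eqref{eq:red} to each sample. Since $\log n\le\eta^{1/\gamma}$, we have $\sigma/T\le C_0\eta^{-1/2}$. For large $d$, therefore, $\E|z|\le\sigma\le T/32$ and $T\le1$.

\textbf{Under the alternative hypothesis}, Proposition~\ref{prop:wedge} applies to every secret. The output is balanced, and some $\vv$ has $\cor(\vv)\ge T/(64\pi)\ge\Delta$.

\textbf{Under the null hypothesis}, $y'$ is uniform on $[0,T)$ and independent of $\x=(\x',w)$. So $b$ is a uniform sign independent of $\x$, and the same is true of $y$.

Because $d^{O(\eta^\alpha)}=n^{O(\eta^\alpha)}$, a test as in the statement would contradict Lemma~\ref{lem:clwe}.
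\end{proof}

\begin{lemma}[Hardness of Finding Correlation]\label{lem:weak}
In the setting of Theorem~\ref{thm:ind}, let $\tau\ge d^{-O(\eta^\alpha)}$. No algorithm running in time $d^{O(\eta^\alpha)}$ can, on every distribution in the alternative hypothesis, return with probability $1-\delta$ a unit vector $\vv$ with $|\cor(\vv)|\ge\tau$.
\end{lemma}

\begin{proof}
Run such an algorithm to get $\vv$, using a fixed unit vector if none is returned in time. Draw two fresh examples, and accept if $h_\vv$ is right on both or wrong on both. Given $\vv$, the acceptance probability is
\[
\Bigl(\frac{1+\cor(\vv)}2\Bigr)^2+\Bigl(\frac{1-\cor(\vv)}2\Bigr)^2=\frac{1+\cor(\vv)^2}2 .
\]
The test thus accepts with probability exactly $1/2$ under the null, and at least $1/2+(1-\delta)\tau^2/2$ under the alternative. This contradicts Theorem~\ref{thm:ind}.
\end{proof}

\subsection{Additive Approximation for Learning and Auditing}

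\begin{corollary}[Theorem~\ref{thm:add}]\label{cor:add}
Suppose Assumption~\ref{asp:lwe} holds. Fix constants $\alpha\in(0,1)$, $\gamma>1/2$, and $c>0$, and let $c/\sqrt{d\log d}\le\epsilon\le1/\log^\gamma d$. None of Problems~\ref{prob:agn}, \ref{prob:rel}, and~\ref{prob:aud} has a $(1,\epsilon)$-approximation algorithm with running time $d^{O(1/(\epsilon\sqrt{\log d})^{2\alpha})}$.
\end{corollary}

\begin{proof}
Let $\eta=\lfloor a/(\epsilon^2\log d)\rfloor$ for a sufficiently small constant $a>0$. For large $d$, the bounds on $\epsilon$ give
\[
\log^{\gamma-1/2}d\le\eta\le\frac{ad}{c^2}\le\frac{c_0d}2,
\qquad
\Delta\ge\frac{\epsilon}{64\pi C_0\sqrt a}\ge5\epsilon .
\]
So Lemma~\ref{lem:weak} applies with $\gamma-1/2$ in place of $\gamma$, and the stated running time is $d^{O(\eta^\alpha)}$. Under the alternative hypothesis, \eqref{eq:obj} shows that a $(1,\epsilon)$-approximate solution $\vv$ has $\cor(\vv)\ge\Delta-2\epsilon$ in Problems~\ref{prob:agn} and~\ref{prob:rel}, and $|\cor(\vv)|\ge\Delta-4\epsilon$ in Problem~\ref{prob:aud}. In every case $|\cor(\vv)|\ge\epsilon\ge1/d$, contradicting the lemma.
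\end{proof}

At $\epsilon=1/\log^\gamma d$, the quantity $1/(\epsilon\sqrt{\log d})^{2\alpha}$ tends to infinity. Every polynomial running time is then excluded, which proves Theorem~\ref{thm:add}.

\subsection{Multiplicative Approximation for Fairness Auditing}

\begin{corollary}[Theorem~\ref{thm:mult}]\label{cor:mult}
Suppose Assumption~\ref{asp:lwe} holds, and fix $\alpha\in(0,1)$. Problem~\ref{prob:aud} has no $2^{-d^\alpha}$-approximation algorithm with running time $2^{O(d^\alpha)}$. In particular, it has no $1/\mathrm{poly}(d)$-approximation algorithm with running time $\mathrm{poly}(d)$.
\end{corollary}

\begin{proof}
Take $\gamma=1$ and $\eta=\lfloor c_0d/2\rfloor$, so that the running time is at most $d^{O(\eta^\alpha)}$. Under the alternative hypothesis, \eqref{eq:obj} shows that an approximate solution has $|\cor(\vv)|\ge2^{-d^\alpha}\Delta\ge d^{-O(\eta^\alpha)}$. This contradicts Lemma~\ref{lem:weak}.
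\end{proof}

\section{Future Work}

The exponent in Corollary~\ref{cor:add} differs from the algorithmic exponent $1/\epsilon^2$ through the factor $\log d$ and the restriction $\alpha<1$. Both come from Lemma~\ref{lem:clwe}. Since Proposition~\ref{prop:wedge} holds for every period $T\le1$ and every noise with $\E|z|\le T/32$, a sharper lower bound for continuous LWE at such a noise level would transfer at once. The halfspace that we exhibit has error close to $1/2$, so our argument does not address the question, raised in~\cite{HJ26}, of multiplicative lower bounds for the two learning problems.

\end{document}
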